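# ON THE RATE OF CONVERGENCE OF MIN/SUP APPROXIMATIONS IN CONTROL PROBLEMS WITH DISTURBANCES

Claude

*Autonomous unpublished manuscript*

We study step function approximations of non-convex min/sup control problems with compact control sets, in which the maximizing variable may drive $k$ of the state coordinates. For data measurable in time, the discrete min/sup points accumulate only at relaxed solutions. For Lipschitz data and mesh $h$, they are optimal up to $O(h^{(k+1)/(2k+1)})$. If the control and the disturbance enter through separate terms, the order is $(k+2)/(2k+2)$. It becomes $(k+2s)/(2k+2)$ when the control terms have smoothness $s$ in the disturbed coordinates, $1\le s<1+k/2$. The orders for separated problems are best possible.

## 1. Introduction

Let $L(u,v)$ be the cost of a system with two inputs. We want to find a control $\bar u$ such that

$$\sup_v L(\bar u,v)=\inf_u\sup_v L(u,v).\tag{1.1}$$

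Such a control is a *min/sup point* of $L$. The problem becomes finite dimensional once $u$ and $v$ are restricted to step functions, and we ask how much this restriction costs.

The stability of min/sup points is the subject of the theory of lopsided convergence, begun by Attouch and Wets [1] and continued in [7, 12]. Bagh [2] applied it to the primal/dual discretization of Wright [19]. In his Lagrangian, $v$ is a multiplier for a mixed constraint, so $L$ is concave in $v$ and the state does not depend on $v$. His main result [2, Theorem 5.4] asserts that weak cluster points of discrete min/sup points solve (1.1). It gives no rate, and it needs some convexity of the penalty in $u$ (see Remark 3.4). Royset and Wets [12] bound errors in min/sup problems by a distance between bifunctions, which must then be estimated for each scheme.

Rates are known for systems with one input. For Lipschitz differential inclusions, Dontchev and Farkhi [5] proved order one in the convex case. In the non-convex case, Grammel [6] proved order $1/2$ and Sandberg [14] order one. For finitely many control values, sum-up rounding has order one, with a constant depending on their number [13]. When $v$ acts on the state, the relaxed form of (1.1) goes back to Warga [18], but we know of no earlier rate for general compact control sets. The difficulty is that a single step control must be accurate along every trajectory that $v$ can produce.

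In this paper, $v$ may be a multiplier, a disturbance, or both, and no convexity or concavity is assumed. Unlike [2], we take the control set to be compact. For separated Lipschitz problems with $k$ disturbed coordinates, the exact worst-case order turns out to be $(k+2)/(2k+2)$. Bagh's Lagrangian is the case $k=0$, where we find the first order familiar from [14]. One disturbed coordinate already lowers the order to $3/4$. Our rates concern the optimal values and the optimality gap of the discrete min/sup points, not their distance to the solution set.

Section 2 collects the tools. Section 3 extends Bagh's theorem by classical relaxation arguments. Section 4 proves a rounding theorem that holds along all paths of bounded variation at once. Section 5 contains the error estimates, and Section 6 the lower bounds.

## 2. Preliminaries

We write $|\cdot|$ for the maximum norm of a vector, $|\cdot|_1$ and $|\cdot|_2$ for the $\ell^1$ and Euclidean norms, and $\|\cdot\|$ for the supremum norm on $[0,T]$. The total variation of a path or a finite sequence $z$ is $\operatorname{Var}z$.

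Let $K$ be a compact subset of a Euclidean space. A *relaxed control* is a measurable map $t\mapsto\mu_t$ from $[0,T]$ to the probability measures on $K$. These maps form the set $\mathcal R(K)$, and an ordinary control $u$ is identified with $\delta_{u(t)}$. A measure, possibly signed, written in place of a variable means integration in that variable. We write $\mu^n\to\mu$ if

$$\int_0^T\theta(t,\mu^n_t)\,dt\to\int_0^T\theta(t,\mu_t)\,dt$$

for every $\theta$ that is measurable in $t$, continuous on $K$, and integrably bounded. It suffices to test continuous $\theta$. The set $\mathcal R(K)$ is convex, compact and metrizable, and ordinary controls are dense in it [18, Chapter IV]. The symbol $\operatorname{Ls}$ denotes the set of subsequential limits of points chosen from a sequence of sets.

For $s\ge1$, let $\|\psi\|_{(s)}$ be the least common bound for $\psi$, its derivatives of order less than $s$, and the Hölder constants, with exponent $s+1-\lceil s\rceil$, of the highest of these derivatives. Thus $s=1$ means bounded and Lipschitz.

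We use two results on balancing vectors.

**THEOREM 2.1** (see [3]). *Let $A_1,\dots,A_N\subset\mathbb R^q$ lie in the ball of radius $r$ about $0$, with $0\in\operatorname{conv}A_j$. There are $a_j\in A_j$ such that $|a_1+\dots+a_J|\le2qr$ for all $J\le N$.*

**THEOREM 2.2** (see [10]). *Let $y^0\in[-1,1]^n$. Let finitely many vectors $w_i\in\mathbb R^n$ and numbers $c_i\ge0$ be given, with $\sum_i\exp(-c_i^2/16)\le n/16$. There is $y\in[-1,1]^n$, with at least $n/2$ coordinates equal to $\pm1$, such that $|(y-y^0)\cdot w_i|\le c_i|w_i|_2$ for all $i$.*

In [10], these coordinates are within an arbitrary $\delta>0$ of $\pm1$. Our form follows by compactness.

We also use a case of Sion's minimax theorem [16]. If $X$ and $Y$ are convex subsets of topological vector spaces, $X$ is compact, and $F$ is affine and continuous in each variable, then $\min_X\sup_YF=\sup_Y\min_XF$.

The last tool is a standard variant of Kashin's theorem [8].

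**LEMMA 2.3.** *There is $c_0\ge1$ such that, whenever $P\ge c_0m$, some $P\times m$ matrix $A$ with entries $\pm1$ satisfies $|Aa|_1\ge P|a|_2/3$ for all $a\in\mathbb R^m$.*

*Proof.* Take independent random signs. For $|a|_2=1$, the variables $|(Aa)_c|$ are independent and uniformly sub-Gaussian, with mean in $[3^{-1/2},1]$. Hence $|Aa|_1/P\in[0.47,1.1]$ except with probability $2e^{-cP}$, where $c>0$ is absolute. For large $c_0$, some $A$ satisfies this on a $1/10$-net of the sphere with at most $21^m$ points. On the whole sphere, $|Aa|_1/P$ is then at most $1.1/0.9<1.23$, and so at least $0.47-0.123>1/3$. $\square$

## 3. Lopsided convergence

Let $U$ and $V$ be nonempty compact subsets of Euclidean spaces. For $\pi\in\mathcal R(U\times V)$, let $\pi^U\in\mathcal R(U)$ be its marginal. The state has two parts. The *nominal state* $\xi=\Lambda\pi^U:[0,T]\to\mathbb R^d$ is given by an operator $\Lambda$ on $\mathcal R(U)$. The *disturbed state* $x:[0,T]\to\mathbb R^k$ solves

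$$x'(t)=b(t,\xi(t),x(t),\pi_t),\qquad x(0)=x_0.\tag{3.1}$$

Either part may be absent. The cost is

$$L(\pi)=\int_0^T\phi(t,\xi(t),x(t),\pi_t)\,dt+g(\xi(T),x(T)).\tag{3.2}$$

*Assumption (A).* Each $\Lambda\mu$ is measurable, and $\mu^n\to\mu$ implies $\Lambda\mu^n\to\Lambda\mu$ pointwise. The maps $b$ and $\phi$ are measurable in $t$ and continuous in the other variables, and $g$ is continuous. For some $\omega\in L^1$, the map $b$ is bounded by $\omega(t)$ and $\omega(t)$-Lipschitz in $x$, and $\sup_{u,v}|\phi|\le\omega(t)$ along all trajectories.

Consider partitions of $[0,T]$, not necessarily nested, with mesh $h_n\to0$. Let $U_n$ and $V_n$ be the corresponding sets of step functions with values in $U$ and $V$. Let $L_n$ be any function on $U_n\times V_n$ with $|L_n-L|\le\epsilon_n$, where $\epsilon_n\to0$. Put

$$\Phi_n(u)=\sup_{v\in V_n}L_n(u,v),\qquad \Phi(\mu)=\sup\{L(\pi)\mid\pi^U=\mu\},\tag{3.3}$$

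so that $\operatorname{argminsup}L_n=\operatorname{argmin}_{U_n}\Phi_n$. In $\Phi$, the law of $v$ may depend on the value taken by $u$. This is Warga's idea of a hyperrelaxed adverse control [18].

*Example 3.1.* The Lagrangian of [2] is obtained with $k=0$, $g=0$, $V$ the Euclidean unit ball, and

$$\phi=\phi_0(t,u,\xi)+v\cdot f(t,u,\xi)-\sigma_{E(t)}(v),$$

where $\sigma_{E(t)}$ is the support function of the convex constraint set. The operators $\Lambda$ of [2] turn weak convergence into pointwise convergence, so they satisfy (A) when applied to the barycenter of $\mu$. The Moreau regularization used there is $L_n=L-\frac1{2n}\int_0^T|v|_2^2\,dt$, and so $\epsilon_n=T/(2n)$.

**THEOREM 3.2.** *Assume (A). Then $\Phi$ is continuous, $\Phi(u)=\sup_vL(u,v)$ for ordinary $u$, and $\min\Phi=\inf_u\sup_vL(u,v)$. Moreover, $\inf\Phi_n\to\min\Phi$ and*

$$\operatorname{Ls}\operatorname{argminsup}L_n\subset\operatorname{argmin}\Phi\quad\text{in }\mathcal R(U).\tag{3.4}$$

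The following lemma supplies the first condition in the definition of lopsided convergence.

**LEMMA 3.3.** *Let $\mu^n\to\pi^U$. There are $\pi^n\to\pi$ with marginals $\mu^n$. If $\mu^n=u_n\in U_n$, one can take $\pi^n=(u_n,v_n)$ with $v_n\in V_n$.*

*Proof.* Write $\pi_t=\pi^U_t(du)\,\kappa(t,u)(dv)$, and suppose first that $\kappa$ is weakly continuous in $(t,u)$. Then $\mu^n_t(du)\,\kappa(t,u)(dv)$ converges to $\pi$.

For the second assertion, choose the values of $v_n$ independently, with law $\kappa(t_j,u_n(t_j))$ on the cell $[t_j,t_{j+1})$. For continuous $\theta$, the integral $\int\theta(t,u_n,v_n)\,dt$ has variance $O(h_n)$, and its mean tends to $\int\theta(t,\pi_t)\,dt$. Thus $(u_n,v_n)\to\pi$ in probability, and suitable realizations converge.

By Lusin's theorem and Dugundji's extension theorem, a general $\kappa$ agrees with a continuous kernel outside a set of arbitrarily small $dt\,\pi^U_t(du)$-measure. A diagonal argument finishes the proof. $\square$

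*Proof of Theorem 3.2.* Let $\pi^n\to\pi$. The nominal states converge pointwise, and the disturbed states are equicontinuous. By dominated convergence, every uniform cluster point of the latter solves (3.1) for $\pi$, and this solution is unique. The same argument gives $L(\pi^n)\to L(\pi)$.

Hence the supremum defining $\Phi$ is attained, and $\Phi$ is upper semi-continuous by compactness. It is lower semi-continuous by Lemma 3.3. The two formulas follow from the density of ordinary controls in $\mathcal R(V)$ and $\mathcal R(U)$.

Lemma 3.3 and the inequality $\Phi_n\le\Phi+\epsilon_n$ show that $\Phi_n(u_n)\to\Phi(\mu)$ whenever $u_n\in U_n$ and $u_n\to\mu$. The same holds along subsequences. Every $\mu$ is such a limit, by Lemma 3.3 with a point as the first factor and $U$ as the second. The remaining assertions follow from the compactness of $\mathcal R(U)$. $\square$

*Remark 3.4.* In Example 3.1, $\Phi(\mu)$ is the integral of $\phi_0+\operatorname{dist}(f,E(t))$ against $dt\,\mu_t(du)$. Suppose that $U$ is convex and this integrand is convex in $u$. By Jensen's inequality, barycenters of minimizers of $\Phi$ solve (1.1), so (3.4) gives the conclusion of [2, Theorem 5.4].

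Convexity of $\phi_0$ alone is not enough. Take $\xi'=u$, $\xi(0)=0$, $U=[-1,1]$, $\phi_0=\xi^2$, $f=u^2$ and $E=\{1\}$. The only minimizer of $\Phi$ is $(\delta_{-1}+\delta_1)/2$, with value $0$. The discrete min/sup points therefore tend weakly to $0$, while $\Phi(0)=T$.

## 4. Rounding along paths

Call a pair $(D,s)$ *admissible* if $D\ge1$ is an integer and $1\le s<1+D/2$, or if $D=0$ and $s=1$. For such a pair, put

$$\alpha=\frac{D+2-2s}{2D+2},\qquad 1-\alpha=\frac{D+2s}{2D+2}.$$

**THEOREM 4.1.** *Let $(D,s)$ be admissible, and let $Q\subset\mathbb R^D$ be a closed cube with side between $1$ and $M$. Let $\psi:[0,T]\times Q\times U\to\mathbb R^q$ be continuous and $M$-Lipschitz in $(t,z)$, with $\|\psi(t,\cdot,u)\|_{(s)}\le M$. For every $\mu\in\mathcal R(U)$ and every partition of mesh $h$, there is a step control $u$ such that*

$$\left|\int_0^t\psi\big(\tau,z(\tau),\delta_{u(\tau)}-\mu_\tau\big)\,d\tau\right|\le Ch^{1-\alpha}\tag{4.1}$$

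*for all $t$ and all $z:[0,T]\to Q$ with $\operatorname{Var}z\le M$. The constant depends only on $D,s,q,M,T$.*

The proof uses the partial coloring method of Beck [4] and Spencer [17]. Its combination with chaining is modelled on work on zonoids [11, 15], where the argument $z$ is fixed. Here $z$ moves, so we have to chain in space and time together.

**LEMMA 4.2.** *Let $(D,s)$ be admissible, and let $\psi_1,\dots,\psi_N:[0,1]^D\to\mathbb R^q$ satisfy $\|\psi_j\|_{(s)}\le1$. There are signs $\varepsilon_j$ such that*

$$\Big|\sum_{j\le J}\varepsilon_j\psi_j(z_j)\Big|\le CN^\alpha$$

*for all $J\le N$ and all sequences $(z_j)$ in $[0,1]^D$ with $\operatorname{Var}z\le M$. Here $C=C(D,s,q,M)$.*

*Proof.* For $D=0$, apply Theorem 2.1 to the sets $\{\pm\psi_j\}$. Let $D\ge1$. We claim that, for any $n$ such functions and any $y^0\in[-1,1]^n$, there is $y\in[-1,1]^n$ with at least $n/2$ coordinates equal to $\pm1$, such that $e=y-y^0$ satisfies

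$$\Big|\sum_{j\le J}e_j\psi_j(z_j)\Big|\le Cn^\alpha\tag{4.2}$$

for all $J$ and $z$ as above.

The lemma follows by starting from $0$ and applying the claim repeatedly to the coordinates that are not yet $\pm1$. Indeed, passing to a subsequence does not increase variation, and $\sum_i(2^{-i}N)^\alpha\le CN^\alpha$ because $\alpha>0$. We now prove the claim.

*Step 1: the test vectors.* For $0\le l\le\bar l=\lceil\log_2n\rceil$, let $G_l=2^{-l}\mathbb Z^D\cap[0,1]^D$. Let $P_\zeta\psi_j$ be the Taylor polynomial of $\psi_j$ at $\zeta$, of degree $\lceil s\rceil-1$. For $\zeta\in G_l$ and $\zeta'\in G_{l-1}$ with $|\zeta-\zeta'|\le6\cdot2^{-l}$, Taylor's theorem gives

$$P_\zeta\psi_j(z)-P_{\zeta'}\psi_j(z)=\sum_\beta a_{j,\beta}\big(2^l(z-\zeta)\big)^\beta,\qquad|a_{j,\beta}|\le C2^{-ls},\tag{4.3}$$

where $\beta$ runs over the multi-indices of order less than $s$. For $l=0$, we expand $P_\zeta\psi_j$ alone.

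Fixing $\zeta,\zeta',\beta$ and one of the $q$ components, we obtain a vector $(a_j)\in\mathbb R^n$, which we call a *link* of level $l$. There are at most $C2^{lD}$ such links.

The test vectors are the restrictions of links to the dyadic intervals $\{p2^i+1,\dots,(p+1)2^i\}$ contained in $\{1,\dots,n\}$. For each pair $(i,l)$, there are at most $Cn2^{lD-i}$ test vectors, each of Euclidean norm at most $C2^{-ls}2^{i/2}$.

*Step 2: the thresholds.* Put

$$\eta=1-s+\frac D2>0,\qquad l_*=\frac{\log_2n}{D+1},\qquad\lambda(i,l)=lD-i+\eta|l-l_*|+K.$$

Note that $2^{\eta l_*}=n^\alpha$. Give the test vectors of type $(i,l)$ the threshold $8\sqrt{\lambda^+}$, where $\lambda^+=\max(\lambda(i,l),0)$. Since $\exp(-4\lambda^+)\le2^{-2\lambda^+}$, the sum in Theorem 2.2 is at most

$$Cn\sum_{i,l}2^{lD-i-2\lambda^+}=Cn2^{-K}\sum_l2^{-\eta|l-l_*|}\sum_i2^{-|\lambda(i,l)|}\le C'n2^{-K},$$

with $C'$ independent of $n$ and $K$. Fix $K\ge1$ with $C'2^{-K}\le1/16$, and let $y$ be given by that theorem.

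*Step 3: sums over intervals.* Fix $l$ and define the real number $m$ by $2^m=2n2^{-l}$. An interval $I$ of at most $2^m$ indices is a disjoint union of dyadic intervals, at most two of each length. So every link of level $l$ satisfies

$$\Big|\sum_{j\in I}e_ja_j\Big|\le C2^{-ls}S_l,\qquad S_l=\sum_{0\le i\le m}2^{i/2}\sqrt{\lambda(i,l)^+}.\tag{4.4}$$

If $l\le l_*$, only the terms with $i<lD+\eta(l_*-l)+K$ contribute. Hence $S_l\le C2^{(lD+\eta(l_*-l))/2}$, and

$$2^{l(1-s)}S_l\le Cn^\alpha2^{-\eta(l_*-l)/2}.$$

If $l>l_*$, then $\lambda(i,l)=(m-i)+(D+1+\eta)(l-l_*)+K-1$. Hence $S_l\le C2^{m/2}\sqrt{1+l-l_*}$, and

$$2^{l(1-s)}S_l\le Cn^\alpha2^{-(s-1/2)(l-l_*)}\sqrt{1+l-l_*}.$$

Together, these estimates give

$$\sum_l2^{l(1-s)}S_l\le Cn^\alpha.\tag{4.5}$$

*Step 4: chaining.* Given $z$ with $\operatorname{Var}z\le M$, put $\tau_j=j/n+\sum_{i<j}|z_{i+1}-z_i|$. The *classes* of level $l$ are the maximal intervals of indices on which $\lfloor2^l\tau_j\rfloor$ is constant. There are at most $C2^l$ of them, and they refine the classes of level $l-1$. Each has at most $\lceil n2^{-l}\rceil\le2n2^{-l}$ elements, and $z$ has variation at most $2^{-l}$ on it.

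For each class, choose a point of $G_l$ within $2^{-l}$ of its first $z_j$, and call this point $\zeta_j^l$ for all $j$ in the class. Then $|\zeta_j^l-z_j|\le2\cdot2^{-l}$ and $|\zeta^l_j-\zeta_j^{l-1}|\le6\cdot2^{-l}$. We have

$$\psi_j(z_j)=P_{\zeta_j^0}\psi_j(z_j)+\sum_{l=1}^{\bar l}\big(P_{\zeta_j^l}\psi_j-P_{\zeta_j^{l-1}}\psi_j\big)(z_j)+O(1/n).$$

On a class of level $l$, both grid points in the $l$th term are constant. The monomials in (4.3), evaluated at $z_j$, have size and variation at most $C$ there. By summation by parts and (4.4), the part of the class with $j\le J$ contributes at most $C2^{-ls}S_l$ to (4.2). Adding over classes and levels and using (4.5), we obtain (4.2). $\square$

*Proof of Theorem 4.1.* Merge adjacent cells to obtain cells $I_1,\dots,I_N$ with lengths in $[h,3h]$, so that $N\le T/h$. Let $t_j$ be the left endpoint of $I_j$, let $\bar\mu_j$ be the average of $\mu$ over $I_j$, and put $\psi_j(z,u)=h^{-1}|I_j|\psi(t_j,z,u)$.

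Replacing $(\tau,z(\tau))$ by $(t_j,z(t_j))$ on each $I_j$, and dropping an incomplete last cell, changes the integral in (4.1) by $O(h)$. It is therefore enough to find $u_j\in U$ such that

$$\Big|\sum_{j\le J}\psi_j(z_j,\delta_{u_j}-\bar\mu_j)\Big|\le CN^\alpha\quad\text{for all }J\text{ and all }z\text{ with }\operatorname{Var}z\le M.\tag{4.6}$$

We use repeated halving, as in [9]. The functions $\psi_j(z,\cdot)$ are equicontinuous. So, for large $i$, we can replace each $\bar\mu_j$ by the uniform measure on a list of $2^i$ points, changing the sums in (4.6) by at most $1$.

Split each list into pairs $(u',u'')$, and order all $2^{i-1}N$ pairs by their cells. After rescaling, apply Lemma 4.2 to the functions $\psi_j(\cdot,u')-\psi_j(\cdot,u'')$. Repeating terms of $z$ does not change its variation. Keep $u'$ or $u''$ according to the sign. This halves each list and changes the sums by at most $C2^{-i}(2^iN)^\alpha$.

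Continue until one point is left in each cell. Since $\alpha<1$, the errors add up to at most $CN^\alpha$. $\square$

## 5. Application: rates of convergence

*Assumption (B).* There is $M\ge1$ with the following properties.

(B1) The maps $b,\phi,g$ are continuous, bounded by $M$, and $M$-Lipschitz in $(t,\xi,x)$.

(B2) Each $\Lambda\mu$ is $M$-Lipschitz on $[0,T]$. For each $\mu$, there is a continuous map $a:[0,T]\times U\to\mathbb R^q$, bounded by $M$ and $M$-Lipschitz in $t$, such that for all $\nu\in\mathcal R(U)$,

$$\|\Lambda\nu-\Lambda\mu\|\le M\max_t\Big|\int_0^ta(\tau,\nu_\tau-\mu_\tau)\,d\tau\Big|.$$

Assumption (B) implies (A). It requires only continuity in $u$ and $v$.

*Example 5.1.* Condition (B2) holds for $\xi'=b_0(t,\xi,u)$ with a fixed initial value, if $b_0$ is continuous, bounded, and Lipschitz in $(t,\xi)$. Take $a(t,u)=b_0(t,\Lambda\mu(t),u)$ and use Gronwall's inequality.

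It also holds for $\xi(t)=\int_0^TG(t,\tau)u(\tau)\,d\tau$, if the functions $G(t,\cdot)$ have uniformly bounded size and variation and $t\mapsto G(t,\cdot)$ is Lipschitz into $L^1$. Take $a(t,u)=u$ and integrate by parts.

*Definition 5.2.* The problem is *separated* if $V=Y\times W$ and, with $v=(y,w)$,

$$b=b_1(t,\xi,x,u)+b_2(t,\xi,x,w),\qquad\phi=\phi_1(t,\xi,x,u,y)+\phi_2(t,\xi,x,w),$$

where each term satisfies (B1). It has *smoothness* $s$ if $b_1$ and $\hat\phi_1=\max_y\phi_1$, as functions of $x$, satisfy $\|\cdot\|_{(s)}\le M$.

Every separated problem has smoothness $1$. One may think of $y$ as the multiplier in Example 3.1 and of $w$ as an additive disturbance. We can now state the main theorem.

**THEOREM 5.3.** *Assume (B), and let*

$$\gamma=\frac{k+1}{2k+1}.\tag{5.1}$$

*If the problem is separated with smoothness $s$, and $(k,s)$ is admissible, one may take instead*

$$\gamma=\frac{k+2s}{2k+2}.\tag{5.2}$$

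*The following hold with a constant $C$ that depends only on $M,T,s,d,k,q$.*

*(i) For every $\mu\in\mathcal R(U)$, there is $u\in U_n$ with $\|\Lambda u-\Lambda\mu\|+|\Phi(u)-\Phi(\mu)|\le Ch_n^\gamma$.*

*(ii) $|\inf\Phi_n-\min\Phi|\le Ch_n^\gamma+\epsilon_n$.*

*(iii) Every $u_n\in\operatorname{argminsup}L_n$ satisfies*

$$\sup_vL(u_n,v)\le\inf_u\sup_vL(u,v)+Ch_n^\gamma+2\epsilon_n,$$

*where $u$ and $v$ range over all measurable controls.*

We need two lemmas. Fix an $M$-Lipschitz path $\xi$. Let $L^\xi$ and $\Phi^\xi$ be defined by (3.1)–(3.3) with the nominal state frozen at $\xi$. Let $x$ be the disturbed state for $\pi$, and let $\pi'$ be any other element of $\mathcal R(U\times V)$. Put

$$r(t)=\int_0^tb(\tau,\xi(\tau),x(\tau),\pi_\tau-\pi'_\tau)\,d\tau.$$

By Gronwall's inequality, the disturbed state for $\pi'$ stays within $e^{MT}\|r\|$ of $x$. Therefore, with $R=M(T+1)e^{MT}$,

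$$L^\xi(\pi)-L^\xi(\pi')\le\int_0^T\phi(t,\xi,x,\pi_t-\pi'_t)\,dt+R\|r\|.\tag{5.3}$$

**LEMMA 5.4.** *For $u\in U_n$, we have $\Phi(u)-Ch_n-\epsilon_n\le\Phi_n(u)\le\Phi(u)+\epsilon_n$.*

*Proof.* The second inequality is clear. For the first, let $\xi=\Lambda u$, and let $\pi_t=\delta_{u(t)}\otimes\kappa_t$ attain $\Phi(u)$, with disturbed state $x$. On the cell $I_j=[t_j,t_{j+1})$, let $\bar\kappa_j$ be the average of $\kappa$, and put

$$F_j(v)=|I_j|\,(b,\phi)(t_j,\xi(t_j),x(t_j),u(t_j),v)\in\mathbb R^{k+1}.$$

Apply Theorem 2.1 to the sets $\{F_j(v)-F_j(\bar\kappa_j)\mid v\in V\}$. This gives $v\in V_n$ for which all partial sums are $O(h_n)$. Since $\xi$ and $x$ are Lipschitz, freezing the arguments at $t_j$ costs $O(h_n)$ in total, as does an incomplete cell. So the right side of (5.3) is $O(h_n)$ for $\pi'=(u,v)$. $\square$

The next lemma accounts for all the ways in which $v$ can react to $u$ by means of $k$ additional variables. Define

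$$H(t,x,p,u)=\max_{v\in V}\,(\phi+p\cdot b)(t,\xi(t),x,u,v).$$

Let $\mathcal P$ be the convex set of finite sums $p=\sum_im_i\mathbf 1_{[0,t_i]}$ with $t_i\in[0,T]$, $m_i\in\mathbb R^k$ and $\sum_i|m_i|_1\le R$. Its elements have size and variation at most $R$.

**LEMMA 5.5.** *For $\mu,\nu\in\mathcal R(U)$,*

$$|\Phi^\xi(\nu)-\Phi^\xi(\mu)|\le\sup_{x,p}\Big|\int_0^TH(t,x(t),p(t),\nu_t-\mu_t)\,dt\Big|,\tag{5.4}$$

*where $p\in\mathcal P$ and $x$ ranges over the $M$-Lipschitz paths starting at $x_0$.*

*Proof.* Let $\pi$ attain $\Phi^\xi(\nu)$, with disturbed state $x$. For $\pi'$ with marginal $\mu$ and $p\in\mathcal P\subset L^1$, put

$$F(\pi',p)=\int_0^T(\phi+p\cdot b)(t,\xi,x,\pi_t-\pi'_t)\,dt.$$

Since $R\|r\|=\sup_{p\in\mathcal P}\int_0^Tp\cdot r'\,dt$, inequality (5.3) and the minimax theorem give

$$\Phi^\xi(\nu)-\Phi^\xi(\mu)\le\min_{\pi'}\sup_pF=\sup_p\min_{\pi'}F.$$

For fixed $p$, choose a measurable maximizer $v(t,u)$ in the definition of $H(t,x(t),p(t),u)$. With $\pi'_t=\mu_t(du)\,\delta_{v(t,u)}(dv)$, we get $F(\pi',p)\le\int_0^TH(t,x,p,\nu_t-\mu_t)\,dt$. Exchanging $\mu$ and $\nu$ completes the proof. $\square$

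*Proof of Theorem 5.3.* Fix $\mu$, let $\xi=\Lambda\mu$, and take $a$ from (B2).

*The general case.* The paths $z=(x,p)$ in (5.4) lie in a fixed cube and have uniformly bounded variation. On this cube, $H$ is continuous, bounded, and Lipschitz in $(t,x,p)$. Apply Theorem 4.1, with a larger $M$, to $\psi=(a,H)$ with $D=2k$ and $s=1$. We obtain $u\in U_n$ such that, by (B2) and Lemma 5.5,

$$\|\Lambda u-\xi\|+|\Phi^\xi(u)-\Phi^\xi(\mu)|\le Ch_n^\gamma,\tag{5.5}$$

with $\gamma$ given by (5.1).

*The separated case.* Now $H=p\cdot b_1+\hat\phi_1+H_2(t,x,p)$. The last term does not depend on $u$, so it drops out of (5.4). For $p\in\mathcal P$,

$$\Big|\int_0^Tp\cdot b_1(t,\xi,x,\nu_t-\mu_t)\,dt\Big|\le R\max_t\Big|\int_0^tb_1(\tau,\xi,x,\nu_\tau-\mu_\tau)\,d\tau\Big|.$$

It therefore suffices to apply Theorem 4.1 to $\psi=(a,b_1,\hat\phi_1)$, evaluated at $\xi(t)$, with $z=x$ and $D=k$. This gives (5.5) with the exponent (5.2).

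In both cases, $\Phi^\xi(\mu)=\Phi(\mu)$, and Gronwall's inequality gives $|\Phi(u)-\Phi^\xi(u)|\le C\|\Lambda u-\xi\|$. This proves (i).

Taking $\mu\in\operatorname{argmin}\Phi$, we find $0\le\inf_{U_n}\Phi-\min\Phi\le Ch_n^\gamma$. Since $\gamma\le1$, Lemma 5.4 yields (ii). It also yields $\Phi(u_n)\le\inf_{U_n}\Phi+Ch_n+2\epsilon_n$, and (iii) follows by Theorem 3.2. $\square$

## 6. Lower bounds

We show that (5.2) cannot be improved, even for the simplest dynamics. In this section, $T=1$ and $\epsilon_n=0$.

For $k=0$, take $\xi'=u\in\{-1,1\}$, $\xi(0)=0$, $V=[-1,1]$ and $\phi=v\xi$, truncated for $|\xi|>1$. Then $\min\Phi=0$. On a uniform partition of mesh $h$, the mean of $\xi$ over each cell is an odd multiple of $h/2$. Hence $\inf\Phi_n\ge h/2$.

For $k\ge1$, consider the separated problems

$$x'=v,\quad x(0)=0,\quad U=[0,1]^k,\quad V=[-1,1]^k,\quad L=\int_0^1\phi(t,x,u)\,dt.\tag{6.1}$$

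Let $\mathcal C(s,M)$ be the set of functions $\phi$ that are $M$-Lipschitz in $(t,x,u)$ and satisfy $\|\phi(t,\cdot,u)\|_{(s)}\le M$.

**THEOREM 6.1.** *Let $k\ge1$, $1\le s<1+k/2$ and $\gamma=(k+2s)/(2k+2)$. There are $M,c>0$, depending only on $k$ and $s$, such that the following hold for (6.1).*

*(i) For every large $N$, there is $\phi\in\mathcal C(s,M)$ for which the uniform partition with $h_n=1/N$ gives $\inf\Phi_n-\min\Phi\ge ch_n^\gamma$.*

*(ii) There are a single $\phi\in\mathcal C(s,M)$ and nested uniform partitions, with $h_n\to0$, for which $\inf\Phi_n-\min\Phi\ge h_n^{\gamma+o(1)}$.*

*Proof. Construction of the cost.* Let $m$ be the largest even integer not exceeding $c_1N^{k/(k+1)}$, and put $r=m/N$. The cube $[0,1/8]^k$ contains $P=\lfloor1/(16r)\rfloor^k$ cubes of side $2r$ with disjoint interiors. Call their centers $z_1,\dots,z_P$. If $c_1$ is small and $N$ is large, then $P\ge(32r)^{-k}\ge2c_0m$.

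Let $A$ be a $P\times2m$ matrix from Lemma 2.3, and let $B$ be obtained by subtracting from each entry the mean of its row. Fix a smooth function $\beta$ with compact support in $(-1,1)^k$, such that $|\beta|\le1$ and $\beta(\tau e_1)=\tau$ for $|\tau|\le1/2$. Here $e_1$ is the first coordinate vector. For $1\le i\le2m$, put

$$\psi_i(x)=r^s\sum_{p=1}^PB_{pi}\,\beta\Big(\frac{x-z_p}r\Big).$$

Then $\sum_i\psi_i=0$, $|\psi_i|\le2r^s$ and $\|\psi_i\|_{(s)}\le C$. Each $\psi_i$ vanishes at $0$ and at every $z_p$.

Let $\chi$ vanish outside $[1/4,3/4]$, equal $1$ on $[3/8,5/8]$, and be linear in between. Define

$$\phi(t,x,u)=\chi(t)\Big[2r^s+\sum_{i=1}^{2m}\Big(1-\frac{|u-z_i|}r\Big)^+\big(\psi_i(x)-2r^s\big)\Big].$$

For each $u$, at most one term of the sum is nonzero. It follows that $\phi\in\mathcal C(s,M)$ with $M$ independent of $N$, and that $\phi(t,x,z_i)=\chi(t)\psi_i(x)$. It also follows that every $u\in U$ has an index $i(u)$ such that

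$$\phi(t,x,u)\ge\chi(t)\psi_{i(u)}(x)\quad\text{for all }t,x.\tag{6.2}$$

The uniform measure on $z_1,\dots,z_{2m}$ has cost $0$ along every path. Hence $\min\Phi\le0$.

*The response to a step control.* Let $u\in U_n$. For large $N$, the interval $[3/8,5/8]$ contains at least $1/(8r)$ consecutive blocks of $m$ cells each. On a block, let $\rho(t)\le r/2$ be the distance from $t$ to the nearer end.

Fix $p$, and let $v$ act as follows. It moves $x$ to $z_p$ during the first $\lfloor N/4\rfloor$ cells, and back to $0$ during the last $\lfloor N/4\rfloor$ cells. On each block, it produces $x(t)=z_p\pm\rho(t)e_1$, with a sign chosen separately for that block. At all other times, $x=z_p$. Such a control belongs to $V_n$, because $m$ is even.

By (6.2), the cost outside the blocks is nonnegative. With the better sign, the cost of a block is at least $r^{s-1}|(Ba)_p|$, where $a_i$ is the integral of $\rho$ over the part of the block on which $i(u(t))=i$.

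The vector $a\in\mathbb R^{2m}$ has sum $r^2/4$. Since the block has only $m$ cells, at least $m$ coordinates of $a$ vanish. Let $\tilde a$ be $a$ with its mean $r^2/(8m)$ subtracted from each coordinate. Then $Ba=A\tilde a$ and $|\tilde a|_2\ge r^2/(8\sqrt m)$. By Lemma 2.3,

$$\frac1P\sum_p|(Ba)_p|\ge\frac{r^2}{24\sqrt m}.$$

Add over the blocks and choose the best $p$. This gives

$$\Phi_n(u)\ge\frac{r^s}{192\sqrt m}\ge cN^{-(k+2s)/(2k+2)},$$

which proves (i).

*A single problem.* For large $l$, let $\phi^l$ be the function constructed above for $N_l=2^{l^2}$. Put

$$\phi(t,x,u)=2^{-ls}\phi^l(2^lt-1,2^lx,u)\quad\text{for }t\in[2^{-l},2^{1-l}],$$

and let $\phi=0$ at all other times. Each piece vanishes near the ends of its interval. Since $s\ge1$, the scaling preserves the bounds, so $\phi\in\mathcal C(s,M)$. As before, $\min\Phi\le0$.

Take the uniform partition with $h=2^{-l}/N_l$. Let $v$ follow the rescaled response on the $l$th interval and keep $x=0$ elsewhere. Since $\phi(t,0,u)\ge0$, the resulting cost is at least $c\,2^{-l(s+1)}N_l^{-\gamma}=h^{\gamma+o(1)}$ for every step control $u$. These partitions are nested, and (ii) follows. $\square$

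*Remark 6.2.* For separated problems with $k\ge1$ and smoothness $s\ge1+k/2$, Theorem 5.3 gives every order below $1$. No order above $1$ is possible in this class, as one sees by adding idle coordinates to the example for $k=0$. We do not decide whether order $1$ itself is attained.

*Remark 6.3.* For general problems under (B), Theorems 5.3 and 6.1 place the best order between $(k+1)/(2k+1)$ and $(k+2)/(2k+2)$. Both numbers decrease to $1/2$, so $1/2$ is the largest order valid in all dimensions. For fixed $k\ge1$, the exact order without separation is left open.
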